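# Index Coding with Few Side Information Repositories: Near-Optimal Codes, Faster XOR Coloring and the Complexity of Minrank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $n$ users with distinct requests, and each user draws its side information from one of $k$ caching helpers. Shanmugam, Dimakis and Caire showed that for constant $k$ the best XOR and vector XOR coloring schemes can be found in polynomial time. They asked whether the dependence on $k$ can be reduced, and whether tractability extends to minrank. We answer both questions.

An optimal vector XOR coloring, and an XOR coloring within an additive $k2^{k-1}$ of optimal, can be found in time $2^k(kn)^{O(1)}$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time $2^{O(k)}n^{O(1)}$ achieves additive error $2^{(1-\varepsilon)k}$ for XOR coloring, for any fixed $\varepsilon>0$.

For fixed $k$ and a fixed finite field, linear time suffices to construct a code within a factor $1+o(1)$ of the best of all index codes, and a scalar linear code within $1+o(1)$ of minrank. We give no rate for the $o(1)$ term. Exact optimality behaves differently. For every sufficiently large constant $k$, minrank over a fixed finite field is computable in polynomial time if and only if $\mathrm E=\mathrm{NE}$.

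## I. Introduction

Caches placed near the users of a wireless network are useful even when they miss. A file stored for one user can cancel interference in a coded broadcast meant for another. Finding the shortest such broadcast is the index coding problem [2], which is hard for arbitrary side information. In a network with a few caching helpers, however, many users have the same side information, and one may hope to exploit this.

Shanmugam, Dimakis and Caire [1] studied this setting with $n$ users and $k$ helpers. Their main result is that two coloring schemes can be optimized in polynomial time when $k$ is constant. Vector XOR coloring takes time $2^{O(k^2)}n$. XOR coloring takes time $f(k)\,n\log n$, where $f$ depends on the size of a Graver basis for which no bound is given. They closed with three questions:

- Does the result extend to optimal scalar linear codes, that is, to minrank?
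- Can the dependence on $k$ be reduced?
- Does their greedy XOR coloring for $k=3$ have a low complexity analogue for larger $k$?

**Prior Work:** The graphs in [1] have bounded neighborhood diversity, a parameter for which Lampis [3] showed coloring to be fixed-parameter tractable. The integer programming algorithm of Jansen and Rohwedder [4], applied to the program in [1], gives a dependence of $2^{O(k^22^k)}$.

In coded caching, Ibrahim, Zewail and Yener [5] optimize placement and XOR delivery by a linear program of size $2^{O(k)}$. A single exponential bound for vector XOR coloring is implicit in that formulation. Asghari, Ouyang, Nayyar and Avestimehr [6] approximate a related clique cover problem within $1+\log k$. They find a best clique by enumerating sets of caches, and we use the same device in Section III.

Minrank is NP-hard in general [7]. Perles and Weinstein [8] compute it efficiently when the graph or its complement has small treewidth. With two helpers, both treewidths can already be linear in $n$. Kühne and Yashfe [9] proved that multilinear representability of matroids is undecidable. More recently, linear rank cones on a fixed number of subspaces were shown not to be polyhedral [10]. Chen [11] proved that validity of linear rank inequalities is undecidable even for a fixed number of subspaces. These results quantify over unbounded dimensions. In our problem all dimensions are prescribed and at most $n$, so the issue is running time.

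**Our Contributions:** Throughout, requests are distinct and each user is attached to one helper.

1. *Faster algorithms (Theorems 1 and 2).* An optimal vector XOR coloring can be found in a time bounded both by $2^k(kn)^{O(1)}$ and by $O(kn)+2^{O(k)}(\log n)^{O(1)}$. The same time gives an XOR coloring within an additive $k2^{k-1}$ of optimal. An optimal XOR coloring takes time $O(kn)+2^{O(k2^k)}(\log n)^{O(1)}$. These bounds come from standard optimization tools applied to suitable formulations.
2. *A matching lower bound (Theorem 3).* Unless $\mathrm P=\mathrm{NP}$, the additive error cannot be reduced to $2^{(1-\varepsilon)k}$ in time $2^{O(k)}n^{O(1)}$. In particular, no greedy rule with that running time is optimal for all $k$. Unconditionally, the largest gap between the two schemes is $2^{k\pm o(k)}$.
3. *Beyond coloring (Theorem 4).* For fixed $k$ and a fixed finite field, linear time suffices to come within $1+o(1)$ of the optimal broadcast rate over all codes. The same holds within the class of linear codes.
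4. *Exact minrank (Theorem 5).* There is a constant $k_0$ such that, for each $k\ge k_0$ and each finite field, minrank is computable in polynomial time if and only if $\mathrm E=\mathrm{NE}$. Given only the number of users of each type, in binary, the decision problem is NEXP-complete.

Here $\mathrm E$ and $\mathrm{NE}$ are deterministic and nondeterministic time $2^{O(\text{input length})}$. A refutation of the Exponential Time Hypothesis has been announced [12], and none of our results assumes that hypothesis.

## II. Problem Definition

**Problem 1** (Index coding with disjoint helpers, ICDH [1]). The users are partitioned into sets $C_1,\dots,C_k$. User $u$ wants the packet $x_u$. Every user in $C_i$ knows the packets in the cache $S_i$ of helper $i$, and $S_i$ contains no packet wanted in $C_i$.

If users may access several helpers, the union expansion of [1] produces an instance of this form, with $k$ the number of distinct side information sets.

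**Definition 1.** The *reach* of a user $u\in C_i$ is $R(u)=\{i\}\cup\{j:x_u\in S_j\}$, and its *category* is $(i,R(u))$. The *weight* $w(v)$ of a category $v$ is the number of its users.

There are $K=k2^{k-1}$ categories, and any nonnegative integer weights define an instance. Let $q\le\min(n,K)$ be the number of nonempty categories. The input lists the category of each user. Sorting the users into categories takes $O(kn)$ operations on words of logarithmic length.

Two users are adjacent in the undirected side information graph $G$ if each knows the packet of the other. Thus:

> $(\ast)$ A set of users is a clique of $G$ if and only if their helpers are distinct and the set $T$ of these helpers lies in the reach of each of them.

The same rule defines the cliques of the *category graph*.

An *XOR coloring* partitions the users into cliques and sends the sum of the packets in each clique. A *vector XOR coloring* does the same after splitting packets into sub-packets. Write $\chi$ and $\chi_f$ for the optimal rates, which are the chromatic and fractional chromatic numbers of $\bar G$. By [1], they are the integer and real optima of

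$$\min\sum_S c(S)\quad\text{subject to}\quad\sum_{S\ni v}c(S)\ge w(v)\ \ \forall v,\qquad c\ge0,\tag{1}$$

where $S$ ranges over the cliques of nonempty categories.

A solution with common denominator $p$ describes a scheme. Split each packet into $p$ parts and send $p\,c(S)$ sums for each $S$. Each sum takes an unsent part from every category of $S$ that still has one. Vector schemes are output in this compact form.

Over a finite field $\mathbb F$, let $\operatorname{minrk}$ be the length of the shortest scalar linear code [2]. Let $\beta$ be the infimum over $p$ of the number of transmitted symbols divided by $p$, for arbitrary codes on packets in $\mathbb F^p$. Let $\beta_{\rm lin}$ be the same infimum for linear codes. Then $\beta\le\beta_{\rm lin}\le\operatorname{minrk}\le\chi$.

## III. Vector XOR Coloring on the Category Graph

Program (1) can have $2^{\Theta(k^2)}$ variables. We avoid listing them by working with the dual.

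**Theorem 1.** *An optimal vector XOR coloring can be computed in time*
$$O(kn)+2^k(q+k+\log n)^{O(1)}.$$
*In the same time one can compute an XOR coloring of length at most $\chi_f+q\le\chi+k2^{k-1}$.*

*Proof.* The dual of (1) maximizes $\sum_v w(v)y_v$ over $y\in\mathbb R^q$, subject to $y\ge0$ and $\sum_{v\in S}y_v\le1$ for every clique $S$. To separate a point $y\ge0$, it suffices to find a clique of maximum $y$-weight.

Fix $T\subseteq[k]$. For each $i\in T$, choose a category $(i,R)$ with $T\subseteq R$ and largest $y$-value, if there is one. By $(\ast)$ the chosen categories form a clique. Its weight is at least that of any clique whose helper set is $T$. Trying all $T$ therefore gives a separation oracle with cost $2^k$ times a polynomial.

Given such an oracle, the ellipsoid method finds a basic optimal solution of (1) with a number of oracle calls and other steps polynomial in $q+\log n$ [13, Sec. 6.5]. A basic solution has at most $q$ nonzero entries. Rounding them up gives an integer solution of value at most $\chi_f+q$. ∎

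## IV. Integer Programming Formulation for XOR Coloring

Once the helper set of each transmission is fixed, the helpers can assign their users independently. Hence $2^k$ integer variables suffice.

**Theorem 2.** *An optimal XOR coloring can be computed in time $O(kn)+2^{O(k2^k)}(\log n)^{O(1)}$.*

*Proof.* Say that a category $(i,R)$ *accepts* $T$ if $i\in T\subseteq R$. For each nonempty $T\subseteq[k]$, introduce an integer $z_T\ge0$, the number of transmissions of type $T$. Minimize $\sum_Tz_T$ subject to

$$\sum_{T\text{ accepted by some }v\in\mathcal A}z_T\ \ge\ \sum_{v\in\mathcal A}w(v)\tag{2}$$

for every set $\mathcal A$ of categories that belong to a single helper.

Any XOR coloring satisfies (2), with the type of a clique taken to be its helper set. Conversely, suppose (2) holds. By Hall's theorem, the users of each helper can be assigned to distinct transmissions whose types they accept. The users assigned to one transmission form a clique by $(\ast)$.

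The program has $d<2^k$ variables and at most $k2^{2^{k-1}}$ constraints of the form (2). Kannan's algorithm [14] solves it in time $d^{O(d)}$ times a polynomial in its encoding length. The assignments are then found by $k$ integer flow computations between categories and types. ∎

## V. Hardness of XOR Coloring

We encode a formula with about $2^k$ clauses using $k$ helpers. Addresses of logarithmic length are familiar from the lower bound for edge clique cover [15]. To obtain the constant $1$ in the exponent, we first route the formula through a hypercube.

**Lemma 1.** *Let $\varphi$ be a CNF formula with $m\ge4$ clauses, each on two or three distinct variables, and let $h\ge1$. In time $(mh)^{O(1)}$ one can construct an integer $s$ and an ICDH instance with*
$$k\le\log_2(mh)+O\big((\log\log(mh))^2\big)$$
*helpers and $\chi_f=s$. If $\varphi$ is satisfiable, then $\chi=s$. Otherwise $\chi\ge s+h/(32k)$.*

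*Proof.* **Routing.** Replace each repeated variable by one copy per occurrence, and link the copies by a cycle of implications. Every variable now occurs at most three times. Take $h$ disjoint copies of this formula. For some $\ell=\log_2(mh)+O(1)$, place the variables at distinct points of $\{0,1\}^\ell$, and do the same for the clauses.

The bipartite graph of occurrences has maximum degree three, so it splits into three matchings. Extend each matching to a permutation $\rho$ of $\{0,1\}^\ell$. Beneš routing [16] finds, in time $2^{O(\ell)}$, permutations $\rho_0=\mathrm{id},\rho_1,\dots,\rho_{2\ell}=\rho$ such that $\rho_{j-1}(p)$ and $\rho_j(p)$ always differ in at most one coordinate.

Consider an occurrence of a variable $y_0$ placed at $p$, and the permutation of its matching. Let $t=2\ell$ if the occurrence is positive and $t=2\ell+1$ otherwise. Add variables $y_1,\dots,y_t$, placing $y_j$ at $\rho_{\min(j,2\ell)}(p)$. Add the clauses $y_{j-1}\vee y_j$ and $\bar y_{j-1}\vee\bar y_j$ for $1\le j\le t$, and replace the original literal by $y_t$.

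The resulting formula $\psi$ consists of $h$ parts on disjoint variables, each satisfiable exactly when $\varphi$ is. It has these properties:

- Every clause has two or three variables, all with the same sign.
- The variables of a clause occupy one point or two adjacent points.
- Each variable is in at most six clauses.
- Each point holds at most $6\ell+4$ variables.

Color the clauses greedily with 16 colors so that clauses sharing a variable get different colors.

**Addresses.** View the position of a variable $y$ as a set $p(y)\subseteq[\ell]$. The *tag* of $y$ consists of $|p(y)|$, the sum of the elements of $p(y)$, and the index of $y$ among the variables at that position. There are at most $2^D$ tags, with $D=O(\log\ell)$.

Choose a prime $P$ with $3D<P\le6D$. Following Kautz and Singleton [17], give the tags distinct polynomials of degree less than $D$ over $\mathbb F_P$. The graph of one polynomial cannot be covered by the graphs of three others, since it shares fewer than $D$ of its $P$ points with each.

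Let the address $\alpha(y)\subseteq[\ell]\sqcup\mathbb F_P^2$ be the union of $p(y)$ and the graph belonging to its tag. For a clause $Q$, put $\alpha(Q)=\bigcup_{x\in Q}\alpha(x)$. We claim that

$$\alpha(y)\subseteq\alpha(Q)\ \Longrightarrow\ y\in Q.\tag{3}$$

Indeed, $y$ must have the same tag as some $x\in Q$. The union of the positions in $Q$ contains $p(x)$ and $p(y)$, and has at most $|p(x)|+1$ elements. The two sets have equal sizes and equal sums, so they coincide. The indices agree too, so $y=x$.

**The instance.** There are $k=\ell+P^2+33$ helpers:

- one *address helper* for each element of $[\ell]\sqcup\mathbb F_P^2$;
- one *clause helper* for each pair of a sign and a color;
- one further helper $z$.

The users are as follows.

- Helper $z$ has a *slot* for each variable $y$. Its reach consists of $z$, $\alpha(y)$ and all clause helpers.
- Address helper $a$ has one user for each $y$ with $a\in\alpha(y)$. These users reach all helpers.
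- Each clause $Q$ is a user of the helper for its sign and color. Its reach consists of $z$, $\alpha(Q)$ and the clause helpers of its own sign.

Let $s$ be the number of slots. Slots are pairwise nonadjacent, so $\chi\ge\chi_f\ge s$.

For a variable $y$ and a sign, take the slot of $y$, the address users created for $y$, and all clauses of that sign containing $y$. By $(\ast)$ they form a clique. Giving all these cliques weight $1/2$ covers every user, because each clause has at least two variables. Hence $\chi_f=s$. If $\psi$ has a satisfying assignment, take for each $y$ the clique whose sign matches its value. These cliques cover all users, so $\chi=s$.

Now take a partition into $s+t$ cliques. Exactly $t$ of them have no slot. Call a clique *bad* if it has no slot, or if it has the slot of $y$ but no user of some helper in $\alpha(y)$.

A user of address helper $a$ can join the slot of $y$ only if $a\in\alpha(y)$. There are exactly as many such users as such slots, and at most $t$ of the users lie in cliques without a slot. So at most $t$ of these slots lack a user of $a$. It follows that there are at most $kt$ bad cliques, containing at most $32kt$ clauses.

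Suppose $32kt<h$. Then some part of $\psi$ has no clause in a bad clique. Each clause $Q$ of that part shares a clique with the slot of some $y$ and with users of all helpers in $\alpha(y)$. By $(\ast)$ and (3), $y\in Q$. Clauses in one clique have the same sign, so we can set each $y$ to satisfy the clauses in its clique. Thus $\varphi$ is satisfiable. ∎

**Theorem 3.**

*(a) Fix $\varepsilon\in(0,1)$. If $\chi$ can be approximated within an additive $2^{(1-\varepsilon)k}$ in time $2^{O(k)}n^{O(1)}$, then $\mathrm P=\mathrm{NP}$.*

*(b) Fix $\gamma>0$. If $\chi$ can be computed in time $2^{2^{\gamma k}}n^{O(1)}$, then 3-SAT with $m$ clauses can be solved in time $2^{m^{\gamma+o(1)}}$.*

*(c) The largest value of $\chi-\chi_f$ with $k$ helpers lies between $2^{k-O(\log^2k)}$ and $k2^{k-1}$.*

*Proof.* Unit clauses can be eliminated first, so Lemma 1 applies to 3-SAT.

For (a), take $h=m^a$ with an integer $a$ such that $a/(a+1)>1-\varepsilon$. Then $2^k\le m^{a+1+o(1)}$, so the assumed algorithm runs in time polynomial in $m$. For large $m$, the gap $h/(32k)$ exceeds $2\cdot2^{(1-\varepsilon)k}$. The algorithm therefore decides satisfiability.

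For (b), take $h=1$.

For (c), the upper bound is Theorem 1. For the lower bound, let $\varphi$ consist of all four clauses on two variables. Take $h=2^{k-\lceil c\log^2k\rceil}$ with $c$ a large constant, and add unused helpers to reach exactly $k$. ∎

*Remark:* By (b), a running time of $2^{2^{o(k)}}n^{O(1)}$ would put every NP problem in time $2^{N^\delta}$ for every $\delta>0$, where $N$ is the input length. Unless that happens, Theorem 2 must be doubly exponential in $k$.

## VI. Extension to General Index Codes

Coloring can lose a constant factor for every $n$. Take three helpers with $n/3$ users each, where helper $i$ caches the requests at helper $i+1$ modulo 3. Then $G$ has no edges and $\chi_f=n$, while coding along directed triangles needs only $2n/3$ transmissions.

The next theorem removes such losses asymptotically. It uses the subadditivity that underlies the definition of the broadcast rate [18], made uniform over all weight vectors.

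**Theorem 4.** *Fix $k$ and a finite field $\mathbb F$. In time $O(n)$ one can construct, for packets of one symbol,*

*(a) an index code of length at most $(1+o(1))\beta$;*

*(b) a scalar linear code of length at most $(1+o(1))\beta_{\rm lin}\le(1+o(1))\operatorname{minrk}$.*

*The $o(1)$ terms tend to zero as $n\to\infty$, uniformly over all instances with $k$ helpers.*

*Proof.* Let $L(w)$ be the shortest length of a code for weights $w$ and one-symbol packets. We allow all codes for (a) and only linear codes for (b).

The function $L$ is monotone, since packets can be fixed to zero. It is subadditive, since codes can be concatenated. Also $L(w)\le\|w\|_1$. These facts give $|L(w)-L(w')|\le\|w-w'\|_1$.

A user with a $p$-symbol packet is equivalent to $p$ users of the same category with one-symbol packets. So the target rate, $\beta$ or $\beta_{\rm lin}$, is $\rho(w)=\inf_pL(pw)/p$. The users of the largest set $C_i$ know none of each other's packets, so $\rho(w)\ge n/k$.

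For a probability vector $x\in\mathbb R^K$, put $f_t(x)=L(\lfloor tx\rfloor)/t$. If $s\ge t$, the instance $\lfloor sx\rfloor$ contains $\lfloor s/t\rfloor$ disjoint copies of $\lfloor tx\rfloor$, with at most $t+sK/t$ users left over. Coding the copies separately and sending the rest uncoded gives

$$f_s(x)\le f_t(x)+t/s+K/t.\tag{4}$$

Let $s\to\infty$ and then $t\to\infty$. This shows $\limsup f_s(x)\le\liminf f_t(x)$, so $f_t$ converges pointwise to a function $\lambda$. Moreover,
$$|f_t(x)-f_t(x')|\le\|x-x'\|_1+K/t.$$
Applying pointwise convergence on finite nets of the simplex shows that the convergence is uniform. Thus
$$\delta_t=\sup_{s\ge t}\ \sup_x|f_s(x)-\lambda(x)|\longrightarrow0.$$

Given $w$, put $x=w/n$. For large $n$, let $t$ be the largest integer with $|\mathbb F|^{2t}\le\log_2n$. Find an optimal code for $\lfloor tx\rfloor$ by trying all maps $\mathbb F^t\to\mathbb F^r$ with $r\le t$, or all linear ones for (b). This takes time $n^{o(1)}$. Use that code on $\lfloor n/t\rfloor$ disjoint groups of users and send the remaining packets uncoded. As in (4), the length is at most
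$$n\big(\lambda(x)+\delta_t+t/n+K/t\big).$$
On the other hand, $\rho(w)=\inf_p nf_{pn}(x)\ge n(\lambda(x)-\delta_n)$. The difference is $o(n)$ uniformly in $x$, and $\rho(w)\ge n/k$. ∎

## VII. Exact Minrank with a Constant Number of Helpers

We now show that the error in Theorem 4(b) cannot be removed unless $\mathrm E=\mathrm{NE}$. For fixed $k$, an instance is described by only $O(\log n)$ bits. The reduction must therefore use one fixed pattern of caches and carry its input in the weights alone. In this respect it resembles the spectra of first-order sentences [19] and tiling problems whose only input is the grid size [20].

**Definition 2.** A *matrix system* consists of:

- finitely many formal sizes $d=(d_1,\dots,d_s)$;
- finitely many unknown matrices, whose row and column sizes are among these;
- finitely many equations, built by sums and products from the unknowns and from identity and zero matrices, with matching formal sizes.

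The system is *solvable at* a vector $d$ of positive integers if it has a solution over $\mathbb F$ with those sizes.

**Lemma 2.** *For every matrix system there are a number of helpers $k_0$ and integer linear maps $w(d)$ and $r(d)$ with the following property. Over every field and for every positive integer vector $d$, the system is solvable at $d$ if and only if the instance with weights $w(d)$ has $\operatorname{minrk}\le r(d)$.*

The proof is given in the appendix.

Matrix equations do not change under a change of basis, so they cannot refer to individual entries directly. The next lemma shows that a fixed system can nevertheless single out a basis and multiply matrices entry by entry. We write $P\circ Q$ for the entrywise product.

Let $1\le m<N$. We use the sizes $1$, $m$, $N$, $N(N+1)/2$ and $N^2$. Call the last three spaces $V$, $\Theta$ and $W$. Relative to a basis $e_0,\dots,e_{N-1}$ of $V$, with $e_N=0$, the *standard values* are
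$$Xe_i=e_{i+1},\quad Y=X^{\mathsf T},\quad e=e_0,\quad\eta=e_0^{\mathsf T},\quad J=\text{the all-ones matrix},\quad D=\operatorname{diag}(1^m,0^{N-m}).$$

**Lemma 3.** *There is a matrix system, independent of $m$, $N$ and the field, with the following properties.*

*(a) In every solution, its unknowns $X,Y,e,\eta,J,D$ have the standard values in some basis of $V$.*

*(b) For operators $P,Q,R$ on $V$, one can append a fixed set of unknowns and equations that forces $R=P\circ Q$ in that basis.*

*(c) The system has a solution with the standard values. This solution extends to the equations of (b) whenever $R=P\circ Q$.*

*Proof.* For each group of equations we give the intended solution and then show what any solution must satisfy.

**Nilpotency.** Take operators $A,B,Z$ on $\Theta$ and maps $\pi:\Theta\to V$ and $\sigma:V\to\Theta$, with

$$AB=BA,\quad A=ZB,\quad\pi A=X\pi,\quad\pi B=0,\quad\pi\sigma=I.\tag{5}$$

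In the intended solution, $\Theta=\mathbb F[x,y]/(x,y)^N$ and $V=\mathbb F[x]/(x^N)$. The operators $A$ and $B$ multiply by $x$ and $y$, and $\pi$ sets $y=0$. Both $A$ and $B$ have as kernel the span of the monomials of degree $N-1$, so $Z$ exists.

In any solution, choose $j$ so large that $A$ is bijective on $\Theta_\infty=\operatorname{im}A^j$. This subspace is invariant under $B$, because $AB=BA$. Since $A=ZB$, the operator $B$ is injective on it, so $B\Theta_\infty=\Theta_\infty$. Now $\pi B=0$ gives $\pi\Theta_\infty=0$. Therefore $X^j=X^j\pi\sigma=\pi A^j\sigma=0$.

**A basis.** Add

$$XY+e\eta=I,\quad\eta e=1,\quad\eta X=0.\tag{6}$$

The standard values satisfy (6). In any solution, $V=XV+\mathbb Fe$. Iterating and using nilpotency shows that the vectors $e_i=X^ie$, $0\le i<N$, span $V$. They form a basis in which $X$, $e$ and $\eta$ are standard.

**Entrywise products.** Take operators $X_1,X_2$ on $W$, maps $\iota_1,\iota_2,\Delta:V\to W$, and a map $\mu:W\to V$. For $b=1,2$, require

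$$\begin{gathered}X_1X_2=X_2X_1,\quad\iota_bX=X_b\iota_b,\quad\Delta X=X_1X_2\Delta,\quad\iota_be=\Delta e,\\ \mu X_1X_2=X\mu,\quad\mu\iota_b=e\eta.\end{gathered}\tag{7}$$

For each required product $R=P\circ Q$, append operators $P',Q'$ on $W$ with

$$P'X_2=X_2P',\quad P'\iota_1=\iota_1P,\quad Q'X_1=X_1Q',\quad Q'\iota_2=\iota_2Q,\quad R=\mu P'Q'\Delta.\tag{8}$$

The intended solution has $W=V\otimes V$ and
$$X_1=X\otimes I,\quad X_2=I\otimes X,\quad\iota_1v=v\otimes e_0,\quad\iota_2v=e_0\otimes v,$$
$$\Delta e_i=e_i\otimes e_i,\quad\mu(e_i\otimes e_j)=\delta_{ij}e_i,\quad P'=P\otimes I,\quad Q'=I\otimes Q.$$

In any solution, define a linear map $\Phi:V\otimes V\to W$ by
$$\Phi(e_i\otimes e_j)=X_1^iX_2^j\Delta e=X_2^j\iota_1e_i=X_1^i\iota_2e_j.$$
Then $\Delta e_j=\Phi(e_j\otimes e_j)$. For $i\ge j$ we have
$$\mu\Phi(e_i\otimes e_j)=X^j\mu\iota_1e_{i-j}=\delta_{ij}e_j,$$
and the case $i\le j$ is symmetric.

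The last two expressions for $\Phi$, together with (8), give $P'\Phi=\Phi(P\otimes I)$ and $Q'\Phi=\Phi(I\otimes Q)$. Hence
$$Re_j=\mu\Phi(Pe_j\otimes Qe_j)=\sum_iP_{ij}Q_{ij}e_i.$$
This proves (b). We may now use $\circ$ in equations.

**The remaining values.** Require $Ye=0$ and $(YX)\circ I=YX$. By (6), $Y=X^{\mathsf T}+e_{N-1}y$ for some row vector $y$. The first equation gives $y_0=0$. The second says that $YX$ is diagonal, which gives $y_1=\dots=y_{N-1}=0$.

Take a column $u$ and a row $v$ with $u=Xu+e$, $J=uv$ and $J\circ I=I$. The first equation makes $u$ all ones, and the last then makes $v$ all ones.

Finally, require
$$D\circ I=D,\quad D=FH,\quad HF=I_m,\quad DXD=DX,$$
where $F$ is $N\times m$ and $H$ is $m\times N$. Then $D$ is a diagonal idempotent of rank $m$. The last equation says $D_{i+1,i+1}D_{ii}=D_{i+1,i+1}$, so the ones come first.

The standard values satisfy all these equations with the evident choices of $u,v,F,H$. ∎

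**Lemma 4.** *For every unary language $\mathcal L\in\mathrm{NP}$ there are an integer polynomial $N(m)>m$ and a matrix system with the following property. Over every field and for every $m\ge1$, the system is solvable at the sizes $1,m,N,N(N+1)/2,N^2$, with $N=N(m)$, if and only if $1^m\in\mathcal L$.*

*Proof.* We use the Cook–Levin tableau in the following form. There are a polynomial $N(m)>m$, a finite alphabet $\Sigma$ containing symbols $\mathsf a,\mathsf b$, and a finite list of forbidden $3\times3$ windows over $\Sigma\cup\{\#\}$. We have $1^m\in\mathcal L$ exactly when some $N\times N$ array over $\Sigma$ has first row $\mathsf a^m\mathsf b^{N-m}$ and, when framed by $\#$, contains no forbidden window.

To obtain this form, take a nondeterministic one-tape machine for $\mathcal L$ and let $N$ exceed its time and space by at least two. The first row specifies the input, and later rows are successive configurations. The head cell records the state and the chosen transition. Accepting configurations repeat, and a nonaccepting head is forbidden in the last row. All these conditions are local.

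Extend the system of Lemma 3 by operators $M_s$ on $V$, one for each $s\in\Sigma$. Require

$$\sum_sM_s=J,\qquad\eta M_sD=0\ \ (s\ne\mathsf a),\qquad\eta M_s=\eta M_sD\ \ (s\ne\mathsf b).\tag{9}$$

For $\delta\in\{-1,0,1\}^2$, let $M^\delta$ be the matrix whose $(i,j)$ entry is the entry of $M$ at $(i,j)+\delta$, or zero if that position is outside the array. It is obtained by multiplying $M$ on each side by $X$, $Y$ or $I$. Define $M_\#^\delta$ by $M_\#^\delta+J^\delta=J$. For each forbidden window $(s_\delta)$, require that the entrywise product of the nine matrices $M_{s_\delta}^\delta$ be zero. The whole system is independent of $m$.

A valid array gives a solution, with $M_s$ the indicator matrix of the symbol $s$.

Conversely, take a solution. At each position the entries of the $M_s$ sum to one, so we can choose a symbol whose entry is nonzero. By (9), the first row of the chosen array is $\mathsf a^m\mathsf b^{N-m}$. A forbidden window would give nine nonzero field elements with product zero. So the array is valid. ∎

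**Theorem 5.** *There is an absolute constant $k_0$ such that the following hold for every fixed $k\ge k_0$ and every fixed finite field.*

*(a) The minrank of ICDH instances with $k$ helpers is computable in time polynomial in $n$ if and only if $\mathrm E=\mathrm{NE}$.*

*(b) Given the weights $w$ and an integer $r$ in binary, deciding whether $\operatorname{minrk}\le r$ is NEXP-complete.*

*Proof.* Let $\mathcal K$ be the set of binary encodings of triples $(\mathcal M,x,t)$ such that the nondeterministic machine $\mathcal M$ accepts $x$ within $t$ steps, with $t$ written in binary. Every language in NEXP reduces to $\mathcal K$ in polynomial time. For a language in NE, the reduction has output of linear length.

As in Book's translation argument [21], put
$$\mathcal L=\{1^m:\text{the binary expansion of }m\text{ is }1z\text{ for some }z\in\mathcal K\}.$$
This language is in NP, since $t\le m$.

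Apply Lemmas 4 and 2 to $\mathcal L$. They give a constant $k_0$ and map each $m$ to a pair $(w,r)$ such that $1^m\in\mathcal L$ if and only if $\operatorname{minrk}\le r$. The entries of $(w,r)$ are fixed polynomials in $m$. So they can be computed in time $(\log m)^{O(1)}$, and $n=m^{O(1)}$. For $k>k_0$, add unused helpers.

This proves NEXP-hardness in (b). It also shows that an algorithm polynomial in $n$ would decide $z\in\mathcal K$ in time $2^{O(|z|)}$, giving $\mathrm E=\mathrm{NE}$.

In the other direction, the problem in (b) lies in NE. Indeed, $n$ is at most exponential in the input length, and a linear code can be guessed and checked in time polynomial in $n$. This completes (b). If $\mathrm E=\mathrm{NE}$, the problem can be solved in time $2^{O(K\log n)}=n^{O(K)}$ for each $r\le n$. Trying all such $r$ completes (a). ∎

*Remark:* Since $\mathrm P\ne\mathrm{NEXP}$, part (b) gives an unconditional separation from the coloring schemes. For fixed $k$, Theorems 1 and 2 compute $\chi_f$ and $\chi$ from the weights in time $(\log n)^{O(1)}$. For $k\ge k_0$, no algorithm does this for minrank. In particular, minrank is not the optimum of an integer program whose matrix and objective depend only on $k$ and whose right-hand side is linear in the weights.

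## VIII. Conclusion

With $k$ helpers, vector XOR coloring is solvable in time $2^k(kn)^{O(1)}$. The best additive error for XOR coloring in single exponential time is $2^{k\pm o(k)}$, unless $\mathrm P=\mathrm{NP}$. For fixed $k$ and a fixed finite field, tractability extends to all linear codes and to all codes, up to a factor $1+o(1)$. For large constant $k$, it extends to exact minrank precisely if $\mathrm E=\mathrm{NE}$.

Several questions remain. Our constant $k_0$ is large and we have not computed it, so the smallest hard number of helpers is unknown. The hard instances for minrank use one-way side information, which leaves the symmetric case open. Finally, the proof of Theorem 4 gives no rate of convergence.

## Appendix: Proof of Lemma 2

We represent linear maps by their graphs, as in the von Staudt constructions used in [9]. Enforcing rank conditions by additional receivers follows El Rouayheb, Sprintson and Georghiades [22].

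**Subspaces.** Suppose all users of a helper have the same reach. Let $\mathcal I(v)$ be the set of helpers other than $v$ whose users' packets are not cached at $v$. Any choice of these sets defines an instance. Write $w_v$ for the number of users at $v$.

A scalar linear code of length $r$ sends $\sum_ug_ux_u$ with $g_u\in\mathbb F^r$. The users of $v$ can all decode exactly when their vectors are linearly independent modulo the span of the vectors belonging to $\mathcal I(v)$. Thus $\operatorname{minrk}\le r$ if and only if there are subspaces $U_v\subseteq\mathbb F^r$ with

$$\dim U_v=w_v,\qquad U_v\cap\sum_{j\in\mathcal I(v)}U_j=0.\tag{10}$$

For $0\le b\le r$, we can also impose a *test* $\dim\sum_{j\in\mathcal S}U_j\le b$. To do so, add a helper $v$ with $w_v=r-b$ and $\mathcal I(v)=\mathcal S$, and put $v$ in no other set $\mathcal I(\cdot)$. A subspace $U_v$ satisfying (10) exists exactly when the test holds.

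**A normal form.** Introduce an unknown for each subexpression. Represent a zero matrix by an unknown $O$ with $O=O+O$, and write an equality $C=A$ as $C=AI$. Every equation now has the form $C=AB$ or $C=A+B$, where each letter is an unknown or an identity.

For each formal size $a$, create four *nodes* $a^1,\dots,a^4$, each carrying a space of that dimension. For each unknown or identity $A$ from size $a$ to size $b$, and all $i<j$, create a linear map $A^{ij}:a^i\to b^j$. Include an identity for every size. Require every $I^{ij}$ to be invertible, and require
$$A^{il}=I^{jl}A^{ij},\qquad A^{il}=A^{jl}I^{ij}\qquad(i<j<l)$$
for every $A$, including the identities.

Transport a basis from $a^1$ to $a^j$ by $I^{1j}$. Then all $I^{ij}$ become identity matrices, and the six copies of each $A$ have the same matrix. The two kinds of equations can therefore be written as
$$C^{13}=A^{23}B^{12},\qquad C^{14}=A^{24}I^{12}+B^{34}I^{13}.$$
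It remains to enforce invertibility, relations $h=gf$ on three distinct nodes, and relations $h=gf+g'f'$ on four distinct nodes.

**Nodes and maps.** Let $r=4\sum_id_i$, and write $d_a$ for the dimension at node $a$. For each node, add a helper whose subspace $E_a$ has dimension $d_a$ and whose set $\mathcal I$ consists of all other node helpers. Condition (10) says $\mathbb F^r=\bigoplus_aE_a$.

For each map $f:a\to b$, add a helper whose subspace $\Gamma_f$ has dimension $d_a$ and meets $E_b$ trivially. Test $\dim(E_a+E_b+\Gamma_f)\le d_a+d_b$. These conditions hold exactly when
$$\Gamma_f=\{x-fx:x\in E_a\}$$
for a linear map $f:E_a\to E_b$.

**Invertibility.** Here $d_a=d_b$. Add a subspace $\Gamma'$ of dimension $d_a$ that meets $E_a$ trivially, and test $\dim(\Gamma_f+\Gamma')\le d_a$. This can be satisfied exactly when $\Gamma_f\cap E_a=0$, that is, when $f$ is invertible.

**Products.** Let $f:a\to b$, $g:b\to c$ and $h:a\to c$. The space $\Gamma_f+\Gamma_g$ has dimension $d_a+d_b$. Its vectors with zero $E_b$ component are exactly those of the form $x-gfx$. So the test
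$$\dim(\Gamma_f+\Gamma_g+\Gamma_h)\le d_a+d_b$$
holds if and only if $h=gf$.

**Sums.** Let also $f':a\to b'$ and $g':b'\to c$. Add a subspace $\Lambda$ of dimension $d_a$ with empty $\mathcal I$, and test
$$\dim(\Lambda+\Gamma_f+E_{b'})\le d_a+d_{b'},\qquad\dim(\Lambda+\Gamma_{f'}+E_b)\le d_a+d_b.$$
These tests hold exactly when
$$\Lambda=(\Gamma_f+E_{b'})\cap(\Gamma_{f'}+E_b)=\{x-fx-f'x:x\in E_a\}.$$
The space $\Lambda+\Gamma_g+\Gamma_{g'}$ has dimension $d_a+d_b+d_{b'}$. Its vectors with zero $E_b$ and $E_{b'}$ components are exactly those of the form $x-(gf+g'f')x$. So the test
$$\dim(\Lambda+\Gamma_g+\Gamma_{g'}+\Gamma_h)\le d_a+d_b+d_{b'}$$
holds if and only if $h=gf+g'f'$.

Every test bound is a sum of dimensions of distinct nodes, so it is at most $r$. The helpers and the sets $\mathcal I(v)$ depend only on the system, and all weights are nonnegative linear forms in $d$. Each gadget is satisfiable exactly when its relation holds, so (10) is solvable exactly when the system is. ∎
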